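# Empirical Localization of Binary Models under Gaussian Interactions, and Density Estimation for Random Higher-Order Boltzmann Machines at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical localization avoids the normalization constant of a discrete model by discarding the patterns that were not observed. We ask how far the discarded probability lies from the data. Take an arbitrary positive distribution on $\{+1,-1\}^d$, and add to its log-density an independent $\mathcal N(0,\sigma^2)$ interaction for every pair of variables. We prove that, in expectation, all but $\epsilon$ of the resulting probability lies within Hamming distance $O(1+\sigma^{-2}\log(d/\epsilon))$ of a dataset of size polynomial in $d/\epsilon$. The original distribution may have unbounded weights, interactions of any order and hidden variables. Its perturbed version is therefore learned by the empirical distribution from quasi-polynomially many examples when $\sigma$ is constant, and from polynomially many when $\sigma^2\ge\log d$. We prove the same localization for fully visible Boltzmann machines of any fixed order whose weights are independent centered Gaussians with degree-dependent variances. For these mixed $p$-spin models we construct an estimator that reaches Kullback–Leibler error $\epsilon$ with probability $1-\delta$, in time polynomial in $d$, $1/\epsilon$ and $1/\delta$, uniformly over all temperatures. It computes no normalization constant, and it returns a mixture of truncated Boltzmann machines. Earlier polynomial-time guarantees for these models required inverse temperature $O(\sqrt{\log d})$.

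**Keywords:** unnormalized model, empirical localization, higher-order Boltzmann machine, smoothed analysis, sample complexity

## 1. Introduction

The likelihood of a Boltzmann machine contains a sum over $2^d$ patterns, and many estimators have been designed to avoid it. Takenouchi and Kanamori (2017) restrict the sum to the observed patterns. They call this empirical localization, and show that it yields a Fisher efficient estimator when the dimension is fixed. Uehara et al. (2020) and Takenouchi (2026) develop the approach further. The behavior in high dimension is much less clear. For Boltzmann machines with Gaussian weights and $d\le21$, Takenouchi and Kanamori (2017, Section 6.3) find that each added variable multiplies the required sample size by two or three. With weights of unit variance they also find that very few distinct patterns occur in the data.

Another approach fits conditional distributions, as the pseudo-likelihood does (Besag, 1975). Its worst-case cost is exponential in the total absolute weight attached to a variable (Klivans and Meka, 2017). More is known for Gaussian weights at inverse temperature $\beta$. Anari et al. (2024) treat sufficiently small $\beta$, and Gaitonde and Mossel (2024) treat the second-order machine, or Sherrington–Kirkpatrick (SK) model, for $\beta<1$. Chandrasekaran and Klivans (2024) learn the SK model and its higher-order analogues from $e^{O(\beta^2+\beta\sqrt{\log d})}\,\mathrm{poly}(d/\epsilon)$ examples, which is polynomial up to $\beta=O(\sqrt{\log d})$. Their method recovers every weight. This cannot be done uniformly in $\beta$, because at very low temperature the data show only the most probable pattern, up to sign.

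In this paper, we show that Gaussian pair interactions localize every binary model. After a perturbation of standard deviation $\sigma$, polynomially many Hamming balls of radius about $\sigma^{-2}\log d$, centered at observed patterns, carry nearly all the probability. This is a smoothed analysis in the sense of Spielman and Teng (2004), and it assumes no structure in the unperturbed model. We then combine the two approaches above. For random Boltzmann machines, the radius is small enough that the pseudo-likelihood is well conditioned on the variables that fluctuate inside a ball. The probabilities of the balls are found by counting. The result is a polynomial-time density estimator for every fixed order and every temperature.

Several earlier ideas are related. The isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006) also applies to arbitrary sets of patterns, but uses linear noise of size about $d$. For the SK model, a number of fluctuating variables of order $d/\beta^2$ was predicted by Thouless et al. (1977). The stability argument of Palmer and Pond (1979), reviewed by Müller and Wyart (2015), motivates our choice of perturbation. Rigorous results on the Parisi measure, such as Lopatto (2026), concern the limit $d\to\infty$ of the SK model. Our proof integrates by parts over several samples, as in Ghirlanda and Guerra (1998). It also uses a two-sample form of the pinning method (Montanari, 2008) and a positivity argument in the spirit of Alon and Yuster (1995).

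Section 2 defines the models. Section 3 gives the localization theorem, and Section 4 gives the estimator and its sample complexity. Section 5 concludes. The longer proofs are in the appendices.

## 2. Settings

Let $\mathcal X=\{+1,-1\}^d$ with $d\ge2$, and write $\langle f\rangle=\sum_{x\in\mathcal X}f(x)$. The Hamming distance is $\rho$, and $B(x,R)=\{y:\rho(x,y)\le R\}$. For a set $S$ of coordinates, put $x_S=\prod_{i\in S}x_i$, and let $x^S$ be $x$ with the coordinates in $S$ reversed. We abbreviate $x^{\{i\}}$ to $x^i$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL.

Fix an integer $k\ge2$. We consider the unnormalized model $q_\theta=e^{\psi}$ and its normalized version $p$, where

$$
\psi(x)=\psi_0(x)+\sum_{1\le|S|\le k}\theta_Sx_S,\qquad p(x)=\frac{q_\theta(x)}{Z_\theta},\qquad Z_\theta=\langle q_\theta\rangle .
\tag{1}
$$

The weights $\theta_S\sim\mathcal N(0,\sigma_{|S|}^2)$ are independent. We study two cases.

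* **Model A (perturbed model).** The function $\psi_0:\mathcal X\to\mathbb R$ is arbitrary, $\sigma_2=\sigma>0$, and all other $\sigma_j$ vanish.
* **Model B (random $k$-th order Boltzmann machine).** Here $\psi_0=0$, and $\sigma_1,\dots,\sigma_k\ge0$ are arbitrary. They may depend on $d$.

The relevant scale is the total variance of the weights that contain a given pair of variables,

$$
\tau^2=\sum_{j=2}^k\binom{d-2}{j-2}\sigma_j^2 ,
$$

which we assume to be positive. In Model A, $\tau=\sigma$.

**Example 1** *The second-order Boltzmann machine with $\theta\sim\mathcal N(0,\sigma^2I)$ is Model B with $\tau=\sigma$. Its inverse temperature is $\beta=\sigma\sqrt d$. Takenouchi and Kanamori (2017) experiment with $\sigma^2=1/d$ and $\sigma^2=1$.*

**Example 2** *The choice $\sigma_j=\beta c_jd^{-(j-1)/2}$ with fixed $c_j\ge0$ gives the mixed $p$-spin models, including the pure models of even and odd degree. Then $\tau$ is of order $\beta/\sqrt d$.*

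**Example 3** *Model A covers hidden variables in two ways. If only the pairs of visible variables are perturbed, the sum over hidden variables is absorbed into $\psi_0$. If all pairs are perturbed, we let $x$ be the joint vector. Deleting the hidden coordinates then increases neither $\rho$ nor TV.*

Given $\theta$, the examples $x_1,x_2,\dots$ and a further point $X$ are drawn independently from $p$. The set of patterns in $x_1,\dots,x_n$ is $\mathcal Z$, and their empirical distribution is $\tilde p$. Unless stated otherwise, $\Pr$ and $\mathbb E$ refer to both the weights and the examples. The letter $C$ denotes a constant that depends only on $k$ and may change between occurrences. We always take $0<\epsilon\le1/2$.

## 3. Localization by Gaussian Interactions

The main theorem bounds the distance from a new example to the observed patterns.

**Theorem 1** *In Model A and in Model B, let*

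$$
R=C\Big(1+\frac{\log(d/\epsilon)}{\tau^2}\Big),\qquad n\ge(d/\epsilon)^C ,
$$

*where $C$ is sufficiently large. Then*

$$
\Pr\Big(\min_{1\le a\le n}\rho(X,x_a)>R\Big)\le\epsilon .
$$

*In Model A the constant is absolute. In particular, it does not depend on $\psi_0$.*

The theorem follows from a negative moment bound for the probability of a ball.

**Proposition 2** *Put $s=1/(20000k)$. In Model A and in Model B, if $0<\eta<1$ and $R\ge C(1+\tau^{-2}\log(d/\eta))$, then*

$$
\mathbb E\big[\{p(B(X,R))+\eta\}^{-s}\big]\le d^{64}.
$$

The proof is given in Appendices A and B. It rests on a comparison of three examples $x,x',z$. Suppose that $x$ and $x'$ differ on a set much larger than $\tau^{-2}\log d$. Integration by parts shows that, on this set, $z$ nearly coincides with $x$ or with $x'$. Hence $\rho(x,x')$ is close to $|\rho(x,z)-\rho(x',z)|$. But the absolute difference of two independent copies of a real random variable cannot concentrate at a nonzero value. So the distance fluctuates at every large scale, and the fluctuations yield a polynomial probability of being close.

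**Proof of Theorem 1** Choose $\eta$ so that $(2\eta)^sd^{64}=\epsilon/2$. Then $\eta\ge(\epsilon/d)^C$. Proposition 2 and Markov's inequality give $\Pr(p(B(X,R))<\eta)\le\epsilon/2$. When the ball has probability at least $\eta$, all $n$ examples miss it with probability at most $e^{-n\eta}\le\epsilon/2$. In Model A we may take $k=2$. ■

The theorem bounds the probability that empirical localization discards.

**Corollary 3** *In Model A and in Model B, if $n\ge(d/\epsilon)^{C(1+\tau^{-2}\log d)}$, then*

$$
\mathbb E\Big[1-\frac1{Z_\theta}\sum_{x\in\mathcal Z}q_\theta(x)\Big]\le\mathbb E\,\mathrm{TV}(p,\tilde p)\le\epsilon .
$$

**Proof** The quantity in brackets is $p(\mathcal X\setminus\mathcal Z)\le\mathrm{TV}(p,\tilde p)$. Apply Theorem 1 with $\epsilon/2$, and let $n_0$ be its sample size. A ball contains at most $(d+1)^R$ patterns. Thus the set $\mathcal A$ of the at most $K=n_0(d+1)^R$ most probable patterns satisfies $\mathbb E\,p(\mathcal A^c)\le\epsilon/2$. Consequently

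$$
\mathbb E\,\mathrm{TV}(p,\tilde p)\le\mathbb E\,p(\mathcal A^c)+\mathbb E\sum_{x\in\mathcal A}\sqrt{p(x)/n}\le\frac\epsilon2+\sqrt{\frac Kn}\le\epsilon. \qquad ■
$$

For $\sigma=1$ and fixed $\epsilon$, a dataset of size $d^{O(\log d)}$ therefore accounts for nearly all of the normalization constant, whatever $\psi_0$ is. For $\sigma^2\ge\log d$ the size is polynomial in $d/\epsilon$.

**Remark 4** *The usual overlap identity gives a larger radius. In Model A, let $H=\psi-\psi_0$ and $r=\rho(x_1,x_2)$. Integration by parts gives $2\sigma^2\mathbb E[r(d-r)]=\mathbb EH(X)\le\sigma d^{3/2}$, and so $\mathbb E\min(r,d-r)\le\sqrt d/\sigma$. At $\sigma=1$ this is $\sqrt d$, whereas the radius in Theorem 1 is logarithmic.*

**Remark 5** *The power $\sigma^{-2}$ cannot be lowered. Take $\psi_0=0$ and $\sigma=1/(10\sqrt d)$ in Model A. Jensen's inequality gives $Z_\theta\ge2^d$, and $\max\psi\le d/10$ with probability at least $1-(2/e)^d$. A ball of radius $d/4=1/(400\sigma^2)$ contains at most $2^de^{-d/8}$ patterns. On the preceding event, every such ball has probability at most $e^{-d/40}$.*

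## 4. Estimation with Localized Pseudo-Likelihoods

When $\tau$ is small, a ball contains too many patterns to estimate one by one. We therefore localize the model to subcubes spanned by the data. In this section we assume either Model B, or Model A with a polynomial $\psi_0=\sum_{|S|\le k}\alpha_Sx_S$. In the latter case let $w$ be a known bound such that

$$
\max_i\sum_{S\ni i,\ |S|\ge2}|\alpha_S|\le w .
\tag{2}
$$

The linear coefficients are unrestricted. In Model B put $w=0$.

A subcube $\mathcal C$ is obtained by fixing all coordinates outside a set $U$. Put

$$
\phi(y)=(y_S)_{S\subset U,\ 1\le|S|\le k},\qquad v_i(y)=\phi(y)-\phi(y^i),\qquad b=2d^{k/2},
$$

so that $\|v_i(y)\|\le b$. On $\mathcal C$ we have $\psi=\vartheta^*\cdot\phi+\mathrm{const}$ for a unique vector $\vartheta^*$.

The estimator uses independent datasets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of sizes $n_1,n_2,n_2$, where

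$$
n_1=\lceil(d/\epsilon)^{C_1}\rceil,\qquad n_2=\lceil(de^w/\epsilon)^{C_2}\rceil .
$$

It has four steps.

1. **Localization.** For each $x_a\in\mathcal D_1$ and each $t\in\{0,\dots,d\}$, form the smallest subcube that contains $\mathcal D_1\cap B(x_a,t)$.

2. **Fitting.** For each of these subcubes $\mathcal C$, define the convex risk
$$
\ell(\vartheta)=\frac1{n_2}\sum_{y\in\mathcal D_2:\ y\in\mathcal C}\ \sum_{i\in U}\log\big(1+e^{-\vartheta\cdot v_i(y)}\big),
\tag{3}
$$
where examples are counted with multiplicity. Obtain $\hat\vartheta$ by $n_2$ steps of gradient descent from $0$ with step size $1/(db^2)$.

3. **Selection.** Accept $\mathcal C$ if it is a single point, or if
$$
\|\nabla\ell(\hat\vartheta)\|\le n_2^{-1/4}\quad\text{and}\quad\nabla^2\ell(\hat\vartheta)\succeq n_2^{-1/8}I .
$$

4. **Weighting.** List the accepted subcubes as $\mathcal C_1,\mathcal C_2,\dots$. Put $V_l=\mathcal C_l\setminus\bigcup_{l'<l}\mathcal C_{l'}$, and let $V_0$ be the rest of $\mathcal X$. Let $\hat\pi_l$ be the frequency of $V_l$ in $\mathcal D_3$. For $l\ge1$ and nonempty $V_l$, let $\hat p_l$ be the distribution on $V_l$ proportional to the fitted function $e^{\hat\vartheta\cdot\phi}$ of $\mathcal C_l$. Let $\hat p_0$ be uniform on $\mathcal X$. The estimate is
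$$
\hat p=\epsilon\,\hat p_0+(1-\epsilon)\sum_{l\ge0}\hat\pi_l\,\hat p_l .
\tag{4}
$$

The output is the list of subcubes, fitted parameters and weights. It is computed with polynomially many arithmetic operations and exponentials in $n_1+n_2$. The procedure does not use the variances $\sigma_j$.

**Theorem 6** *Assume Model B, or Model A with a polynomial $\psi_0$ of degree at most $k$ that satisfies (2). There are constants $C_1,C_2$, depending only on $k$, for which the estimator (4) satisfies*

$$
\mathbb E\,\mathrm{TV}(p,\hat p)\le C\epsilon,\qquad \mathbb E\,\mathrm{KL}(p,\hat p)\le C\epsilon\{d+\log(1/\epsilon)\}.
$$

*Consequently, for $0<\delta<1$, the estimator with a suitably reduced tolerance attains*

$$
\Pr\big(\mathrm{KL}(p,\hat p)\ge\epsilon\big)<\delta
$$

*with at most $\{de^w/(\epsilon\delta)\}^{C}$ examples and operations. These bounds hold uniformly over the variances.*

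The proof is given in Appendix C. The last display is the criterion that Takenouchi and Kanamori (2017, Section 6.3) examine numerically. Theorem 6 meets it at polynomial cost in both of their settings, and for every other variance and fixed order. The guarantee is for (4), and we make no claim about the KL error of their estimator.

**Remark 7** *The estimate is in general not a single Boltzmann machine, and it does not recover $\theta$. Each component is specified by an unnormalized density, as is the output of the learning algorithms cited in Section 1. We do not claim that the components can be sampled efficiently.*

## 5. Conclusions

We proved that Gaussian pair interactions confine an arbitrary binary model to a neighborhood of polynomially many observed patterns. The radius is of order $\sigma^{-2}$ up to a logarithm, and this power is optimal. The same localization holds for random Boltzmann machines of every fixed order. Combined with the pseudo-likelihood, it gives density estimation in polynomial time at every temperature.

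The exponents in our polynomial bounds are large, and we have not optimized them. Two questions remain open here. The first is whether the quasi-polynomial bound of Corollary 3 can be made polynomial for constant $\sigma$ and arbitrary $\psi_0$. The second is whether a single Boltzmann machine with the guarantee of Theorem 6 can be found in polynomial time.

## Appendix A. A Perturbation Associated with Two Patterns

Assume $d\ge8k$. Choose $j\ge2$ with $\binom{d-2}{j-2}\sigma_j^2\ge\tau^2/k$. In Model A, $j=2$. Call a pair $(x,x')$ *admissible* if $D=\{i:x_i\ne x_i'\}$ has size $r$ with $3\le r\le3d/4$. For such a pair, define a direction $a$ in the space of weights by

$$
a_S=\begin{cases}x_S\big/\binom{d-r}{j-2}&\text{if }|S|=j\text{ and }|S\cap D|=2,\\0&\text{otherwise.}\end{cases}
$$

Put

$$
Q(y)=\binom r2-\sum_Sa_Sy_S,\qquad \xi_{x,x'}(\theta)=\sigma_j^{-2}\sum_Sa_S\theta_S .
$$

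Also let $u(y)=|\{i\in D:y_i\ne x_i\}|$ and $u'(y)=r-u(y)$.

**Lemma 8** *For an admissible pair and all $y,y'\in\mathcal X$,*

$$
Q(x)=Q(x')=0,\qquad Q(y)\ge u(y)u'(y),\qquad |Q(y)-Q(y')|\le3kr\,\rho(y,y').
$$

**Proof** Let $h(y)\in[-1,1]$ be the average of $x_Ty_T$ over the subsets $T\subset D^c$ of size $j-2$. Then

$$
\sum_Sa_Sy_S=\Big\{\binom r2-2uu'\Big\}h(y).
$$

At $x$ and at $x'$ we have $uu'=0$ and $h=1$, which proves the first claim.

Since $|h|\le1$, we have $Q\ge\min\{2uu',\ r(r-1)-2uu'\}$. This is at least $uu'$, because $3\lfloor r^2/4\rfloor\le r(r-1)$ for $r\ge3$.

Reversing one coordinate in $D$ changes $Q$ by at most $2r$. Reversing one outside $D$ changes $h$ by at most $2(j-2)/(d-r)$, and hence changes $Q$ by at most $(j-2)r^2/(d-r)\le3kr$. ■

Let $\Xi(\theta,x)$ be the maximum of $0$ and of the numbers $\tau r^{-3/2}\xi_{x,x'}(\theta)$, over all $x'$ for which $(x,x')$ is admissible.

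**Lemma 9** *In both models, $\Pr(\Xi(\theta,X)>t)\le e^{-t^2/C}$ for $t\ge C\sqrt{\log d}$.*

**Proof** Since $d-r\ge d/4\ge2k$, the variance of $\xi_{x,x'}$ under the Gaussian law is

$$
\binom r2\Big/\Big\{\binom{d-r}{j-2}\sigma_j^2\Big\}\le\frac{Cr^2}{\tau^2}.
\tag{5}
$$

In Model A, $\xi_{x,x'}$ depends on the pair only through $D$ and $(x_i)_{i\in D}$. There are at most $(2d)^r$ choices of these. A union bound gives $\Pr(\max_x\Xi(\theta,x)>t)\le\sum_{r\ge3}(2d)^re^{-t^2r/C}$, which proves the claim.

In Model B, condition on $X=x$. The density of the nondegenerate weights becomes their Gaussian density times a multiple of $\exp(\psi(x)-\log Z_\theta)$. This factor is log-concave in $\theta$. By the inequality of Brascamp and Lieb (1976), multiplying a Gaussian density by a log-concave function and renormalizing does not increase the variance of any linear functional. The same applies after a further tilt by $e^{c\xi_{x,x'}}$, for any real $c$. Thus the second derivative of the conditional cumulant generating function of $\xi_{x,x'}$ is bounded by (5). It follows that $\xi_{x,x'}$ is conditionally sub-Gaussian about its mean, with variance factor (5).

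It remains to bound that mean. The law of $(\theta,X)$ is invariant under permutations and sign changes of the coordinates. So $\mu=\mathbb E[\theta_Sx_S\mid X=x]$ is the same for all $x$ and all $S$ of size $j$. The bound for a maximum of $2^d$ Gaussian variables gives

$$
\binom dj\mu\le\mathbb E\max_y\sum_{|S|=j}\theta_Sy_S\le\sigma_j\sqrt{2d\binom dj}.
$$

Since $\binom dj\sigma_j^2\ge d^2\tau^2/C$, we obtain

$$
\mathbb E[\xi_{x,x'}\mid X=x]=\binom r2\frac{\mu}{\sigma_j^2}\le\frac{Cr^2}{\tau\sqrt d}\le\frac{Cr^{3/2}}\tau .
$$

A union bound over the at most $d^r$ sets $D$ of each size completes the proof. ■

## Appendix B. Proof of Proposition 2

The claim is trivial if $R\ge d$. We may therefore assume $d>R\ge8k\ge16$. Define

$$
m(y)=p(B(y,R)),\qquad \omega(y)=p(y)\{m(y)+\eta\}^{-s},\qquad W=\langle\omega\rangle,\qquad \nu=\omega/W .
$$

We must bound $\mathbb EW$. For $\lambda\ge0$ put

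$$
g_{x,x'}(\theta)=\frac{\omega(x)\omega(x')}{W},\qquad F(\lambda)=\sum_{x,x'}e^{-\lambda\rho(x,x')}\,\mathbb E\,g_{x,x'} ,
$$

so that $F(0)=\mathbb EW$. Let $\gamma$ be the Gaussian law of $\theta$, and let $P_\lambda$ be the probability law

$$
F(\lambda)^{-1}\,\gamma(d\theta)\,g_{x,x'}(\theta)\,e^{-\lambda\rho(x,x')}\,\nu(z)
$$

on quadruples $(\theta,x,x',z)$. Write $E_\lambda$ for its expectation, $r=\rho(x,x')$, and $\bar r(\lambda)=E_\lambda r$. Differentiation gives

$$
(\log F)'=-\bar r,\qquad \bar r\,'=-\mathrm{Var}_\lambda(r).
\tag{6}
$$

Under $P_0$, the points $x,x'$ are independent and identically distributed given $\theta$. Hence $\bar r(\lambda)\le\bar r(0)\le d/2$.

**Step 1. If $F(\lambda)>2$, then $\bar r(\lambda)>R/4$.** Let $B$ be a ball of radius $R/2$. Every $y\in B$ has $m(y)\ge p(B)$, so $\sum_{y\in B}\omega(y)\le p(B)^{1-s}\le1$. Therefore

$$
F(\lambda)\,P_\lambda(r\le R/2)\le\mathbb E\sum_x\nu(x)\sum_{x'\in B(x,R/2)}\omega(x')\le1 .
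$$

If $\bar r\le R/4$, Markov's inequality gives $P_\lambda(r\le R/2)\ge1/2$, and so $F(\lambda)\le2$.

In Steps 2 and 3 we fix $\lambda$ with $F(\lambda)>2$, and let $G$ be the event $|r-\bar r|\le\bar r/4$. On $G$ we have $3\le3R/16\le r\le5d/8$, so the pair is admissible.

**Step 2. The third point nearly agrees with one of the first two on $D$.** Fix an admissible pair, and let $\partial$ denote differentiation in its direction $a$. Put $\bar Q=\langle pQ\rangle$, and let $Q_B(y)$ be the mean of $Q$ under $p$ conditioned on $B(y,R)$. Both are nonnegative by Lemma 8. We have

$$
\partial\log p(y)=\bar Q-Q(y),\qquad \partial\log m(y)=\bar Q-Q_B(y).
$$

With $\chi(y)=m(y)/(m(y)+\eta)\in[0,1]$, this gives

$$
\partial\log\omega(y)=\{1-s\chi(y)\}\bar Q-Q(y)+s\chi(y)Q_B(y).
$$

For $y\in\{x,x'\}$ the right side is at least $(1-s)\bar Q$. For every $y$, Lemma 8 gives $Q_B(y)\le Q(y)+3krR$. Consequently

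$$
\partial\log W=\langle\nu\,\partial\log\omega\rangle\le\bar Q-(1-s)\langle\nu Q\rangle+3skrR .
$$

Combining the two bounds yields

$$
\partial\log g_{x,x'}\ge(1-2s)\bar Q+(1-s)\langle\nu Q\rangle-3skrR\ge\tfrac12\langle\nu\,uu'\rangle-3skrR .
\tag{7}
$$

The function $g_{x,x'}$ is smooth, and it and its gradient are bounded. Gaussian integration by parts thus gives $\mathbb E[\partial g_{x,x'}]=\mathbb E[\xi_{x,x'}g_{x,x'}]$. By (7),

$$
\mathbb E\big[g_{x,x'}\langle\nu\,uu'\rangle\big]\le\mathbb E\Big[g_{x,x'}\Big\{\frac{2r^{3/2}}{\tau}\,\Xi(\theta,x)+6skrR\Big\}\Big].
$$

Multiply by $e^{-\lambda r}/(r^2F(\lambda))$ and sum over the pairs in $G$. Since $r\ge3R/16$ on $G$,

$$
E_\lambda\Big[1_G\,\frac{u(z)u'(z)}{r^2}\Big]\le\frac{5\,E_\lambda\Xi(\theta,x)}{\tau\sqrt R}+32sk .
\tag{8}
$$

The law of $(\theta,x)$ under $P_\lambda$ has density at most $\eta^{-s}/F(\lambda)\le1/\eta$ with respect to the law of $(\theta,X)$. By Lemma 9, $P_\lambda(\Xi>t)\le\eta^{-1}e^{-t^2/C}$ for $t\ge C\sqrt{\log d}$. Hence $E_\lambda\Xi\le C\sqrt{\log(d/\eta)}$. By the choice of $R$ and $s$, each term on the right of (8) is at most $1/600$. Markov's inequality now gives

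$$
P_\lambda\big(G\cap\{u(z)u'(z)>r^2/25\}\big)\le\frac1{12}.
\tag{9}
$$

**Step 3. The distance fluctuates.** The matrix $(e^{-\lambda\rho(x,x')})_{x,x'}$ is a tensor power of

$$
\begin{pmatrix}1&e^{-\lambda}\\e^{-\lambda}&1\end{pmatrix},
$$

so it is positive semidefinite. Fix $\theta$ and $z$. Evaluate its quadratic form at $\omega(x)\cos(\pi\rho(x,z)/\bar r)$ and at $\omega(x)\sin(\pi\rho(x,z)/\bar r)$, and add the results. After multiplying by $\nu(z)/W$, summing over $z$ and integrating over $\theta$, we obtain

$$
E_\lambda\cos\Big(\frac{\pi\{\rho(x,z)-\rho(x',z)\}}{\bar r}\Big)\ge0 .
\tag{10}
$$

Let $G'=G\cap\{u(z)u'(z)\le r^2/25\}$. We have $\rho(x,z)-\rho(x',z)=u-u'$ and $(u-u')^2=r^2-4uu'$. On $G'$ this gives $0.9r\le|u-u'|\le r$, so $|u-u'|/\bar r\in[2/3,4/3]$. The cosine in (10) is then at most $-1/2$, and therefore $P_\lambda(G')\le2/3$. Together with (9), this shows $P_\lambda(G)\le3/4$. Thus

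$$
\mathrm{Var}_\lambda(r)\ge\frac14\Big(\frac{\bar r}4\Big)^2=\frac{\bar r^2}{64}.
\tag{11}
$$

**Step 4. Integration over $\lambda$.** If $F(0)\le2$, the proposition holds. Otherwise, Step 1 and (6) show that $F$ decreases to $2$ at a finite point $\lambda_*$. By continuity, $\bar r(\lambda_*)\ge R/4$. On $[0,\lambda_*)$, (6) and (11) give $\bar r\le-64(\log\bar r)'$. Hence

$$
\log\frac{F(0)}2=\int_0^{\lambda_*}\bar r\,d\lambda\le64\log\frac{\bar r(0)}{\bar r(\lambda_*)}\le64\log\frac{2d}R .
$$

Since $R\ge16$, we conclude that $\mathbb EW=F(0)\le d^{64}$. ■

## Appendix C. Proof of Theorem 6

We choose $C_1$ sufficiently large, and then $C_2$ sufficiently large in terms of $C_1$. We show first that every accepted fit is accurate, and then that the accepted subcubes carry almost all the probability.

### C.1 Accepted Fits Are Accurate

Condition on $\theta$ and $\mathcal D_1$. For $y\in\mathcal C$ and $i\in U$, the summand of (3) at $\vartheta^*$ is the negative logarithm of the true conditional probability of $y_i$. So $\nabla\ell(\vartheta^*)$ has mean zero. One example contributes a gradient of norm at most $db$ and a Hessian of Frobenius norm at most $db^2$.

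Let $M$ be the conditional mean of $\nabla^2\ell(\vartheta^*)$. There are at most $n_1(d+1)$ subcubes. By Chebyshev's inequality, with probability at least $1-\epsilon$ all of them satisfy

$$
\|\nabla\ell(\vartheta^*)\|\le n_2^{-1/4},\qquad\|\nabla^2\ell(\vartheta^*)-M\|\le n_2^{-1/4}.
\tag{12}
$$

We use the following property of logistic risks (compare Bach, 2010). The function $f(t)=\log(1+e^{-t})$ satisfies $|f'''|\le f''$. Hence

$$
\nabla^2\ell(\vartheta')\succeq e^{-b\|\vartheta'-\vartheta\|}\,\nabla^2\ell(\vartheta).
\tag{13}
$$

If $\nabla^2\ell(\vartheta)\succeq\kappa I$ and $\vartheta'\ne\vartheta$, integration along the segment gives

$$
\frac{\vartheta'-\vartheta}{\|\vartheta'-\vartheta\|}\cdot\{\nabla\ell(\vartheta')-\nabla\ell(\vartheta)\}\ge\frac\kappa2\min\{\|\vartheta'-\vartheta\|,\,1/b\}.
\tag{14}
$$

Suppose that (12) holds and that $\mathcal C_l$ is accepted. If it is a single point, its fit is exact. Otherwise, (14) with $\vartheta=\hat\vartheta$ and $\vartheta'=\vartheta^*$ gives $\|\hat\vartheta-\vartheta^*\|\le4n_2^{-1/8}$, because $4n_2^{-1/8}<1/b$. Thus $|(\hat\vartheta-\vartheta^*)\cdot\phi|\le\epsilon/2$ throughout the subcube. For nonempty $V_l$ it follows that

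$$
\mathrm{TV}\big(p(\cdot\mid V_l),\hat p_l\big)\le\epsilon .
\tag{15}
$$

### C.2 A Sufficient Condition for Acceptance

Call $y\in\mathcal C$ *$L$-flat* if $|\psi(y^T)-\psi(y)|\le L$ for every $T\subset U$ with $|T|\le k$.

**Lemma 10** *If $U\ne\emptyset$ and the $L$-flat points of $\mathcal C$ have probability $P>0$ under $p$, then*

$$
\|\vartheta^*\|\le(2d)^kL,\qquad M\succeq Pe^{-3L}d^{-C}I .
$$

**Proof** For a vector $\Delta$, put $f_\Delta=\Delta\cdot\phi$. We claim that every $y\in\mathcal C$ satisfies

$$
\|\Delta\|\le(2d)^k\max_{T\subset U,\ |T|\le k}|f_\Delta(y^T)-f_\Delta(y)| .
\tag{16}
$$

Since $f_\Delta$ has degree at most $k$, we can write $f_\Delta(y^T)-f_\Delta(y)=\sum_{S\subset T,\,1\le|S|\le k}c_S$ for all $T\subset U$. By Möbius inversion, each $|c_S|$ is at most $2^k$ times the maximum in (16). There are at most $d^k$ coefficients, so the right side of (16) bounds $|f_\Delta-f_\Delta(y)|$ on $\mathcal C$. The variance of $f_\Delta$ under the uniform distribution on $\mathcal C$ is $\|\Delta\|^2$, and (16) follows. Taking $\Delta=\vartheta^*$ and a flat $y$ proves the first assertion.

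Now let $\|\Delta\|=1$, and let $y$ be flat. By (16), there are neighbors $z,z^i\in\mathcal C\cap B(y,k)$ with $|\Delta\cdot v_i(z)|\ge1/(k(2d)^k)$. Flatness gives $p(z)\ge e^{-L}p(y)$ and $|\vartheta^*\cdot v_i(z)|\le2L$. The latter implies $f''(\vartheta^*\cdot v_i(z))\ge e^{-2L}/4$. Each $z$ arises from at most $(d+1)^k$ points $y$. Summing these contributions to

$$
\Delta^TM\Delta=\sum_{z\in\mathcal C}p(z)\sum_{i\in U}f''(\vartheta^*\cdot v_i(z))\,(\Delta\cdot v_i(z))^2
$$

proves the second assertion. ■

Suppose that (12) holds and that Lemma 10 applies with

$$
P\ge(\epsilon/d)^C,\qquad L\le C\{w+\log(d/\epsilon)\},
\tag{17}
$$

where $C$ does not depend on $C_2$. We show that $\mathcal C$ is accepted.

For large $C_2$, we have $\|\vartheta^*\|\le n_2^{1/8}$ and $\nabla^2\ell(\vartheta^*)\succeq3n_2^{-1/8}I$. By (12) and (14), the outward derivative of $\ell$ is positive on the sphere of radius $1/b$ about $\vartheta^*$. So $\ell$ has a global minimizer $\vartheta^\circ$ inside that sphere.

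For a convex function with $K$-Lipschitz gradient and minimizer $\vartheta^\circ$, $T$ gradient steps of size $1/K$ from $0$ leave an excess value of at most $2K\|\vartheta^\circ\|^2/T$. The squared gradient norm is at most $2K$ times the excess value (Nesterov, 2004, Section 2.1). Taking $K=db^2$ and $T=n_2$ gives

$$
\|\nabla\ell(\hat\vartheta)\|\le2db^2\|\vartheta^\circ\|\,n_2^{-1/2}\le n_2^{-1/4}.
$$

Now (14) at $\vartheta^*$ gives $\|\hat\vartheta-\vartheta^*\|<1/b$, and (13) gives $\nabla^2\ell(\hat\vartheta)\succeq n_2^{-1/8}I$. Both conditions for acceptance hold.

### C.3 The Accepted Subcubes Cover the Model

We prove $\mathbb E\,p(V_0)\le C\epsilon$. Every point of $\mathcal D_1$ is an accepted subcube. If $\tau^2\ge\log d$, the claim therefore follows from Corollary 3.

Assume $\tau^2<\log d$. Let $R$ and $n_0$ be the radius and the least sample size in Theorem 1. Then

$$
\tau^2(R+k)\le C\log(d/\epsilon).
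\tag{18}
$$

We may assume $n_1\ge n_0d/\epsilon$. For $a\le n_0$, let $\mathcal C^{(a)}$ be the smallest subcube containing $\mathcal D_1\cap B(x_a,R)$. It is one of the subcubes formed by the estimator. Put $\mathcal E_a=\mathcal C^{(a)}\cap B(x_a,R)$.

If $X\in B(x_a,R)\setminus\mathcal C^{(a)}$, then for some $i$ the set $\{y\in B(x_a,R):y_i\ne x_{a,i}\}$ contains $X$ and none of the other $n_1-1$ examples. For fixed $a$ and $i$, exchangeability bounds the probability of this by $1/n_1$. With Theorem 1, we obtain

$$
\mathbb E\,p\Big(\mathcal X\setminus\bigcup_{a\le n_0}\mathcal E_a\Big)\le\epsilon+\frac{n_0d}{n_1}\le2\epsilon .
\tag{19}
$$

Next we control the local fields $\psi_i(y)=y_i\{\psi(y)-\psi(y^i)\}/2$. For $\Lambda>0$, call $(x,y)$ *regular* if, for all $i$ and all $T$ with $|T|\le k$,

$$
x_i\psi_i(x)\ge-\Lambda,\qquad y_i\psi_i(y)\ge-\Lambda,\qquad|\psi_i(y^T)-\psi_i(x)|\le\Lambda .
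$$

If $x_i\psi_i(x)<-\Lambda$, then $p(x)\le e^{-2\Lambda}p(x^i)$. So for a given $i$, each of the first two conditions fails at an example with probability at most $e^{-2\Lambda}$.

For the third condition, fix $x,y,i,T$ with $\rho(x,y)\le R$. The contribution of $\psi_0$ to $\psi_i(y^T)-\psi_i(x)$ is at most $2w$ in absolute value. Let $N$ be the Gaussian contribution. Its coefficients lie in $\{0,\pm2\}$. They vanish unless $S$ contains both $i$ and another coordinate on which $y^T$ and $x$ differ. There are at most $R+k$ such coordinates, so

$$
\mathrm{Var}\,N\le4\tau^2(R+k),\qquad\max_z|\mathrm{Cov}(N,\psi(z))|\le2\tau^2(R+k).
$$

Tilting the Gaussian law by $e^{\pm N}$ shifts $\psi(z)$ by $\pm\mathrm{Cov}(N,\psi(z))$. This multiplies each value of $p$ by at most $e^{4\tau^2(R+k)}$. Including the factor $e^{\mathrm{Var}N/2}$, we get

$$
\mathbb E\big[e^{\pm N}p(x)p(y)\big]\le e^{10\tau^2(R+k)}\,\mathbb E[p(x)p(y)] .
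$$

Apply Markov's inequality and sum over $x,y,i,T$. Two examples are within distance $R$ and not regular with probability at most

$$
2de^{-2\Lambda}+2d(d+1)^k\exp\{10\tau^2(R+k)+2w-\Lambda\}.
$$

By (18), this is at most $\epsilon^2/n_1^2$ for some $\Lambda\le C\{w+\log(d/\epsilon)\}$, where $C$ does not depend on $C_2$. A union bound and Markov's inequality show that, with probability at least $1-3\epsilon$, the following hold for every $a\le n_0$.

* (i) The pair $(x_a,x_{a'})$ is regular for every $a'\ne a$, $a'\le n_1$, with $x_{a'}\in B(x_a,R)$.
* (ii) The points $y\in B(x_a,R)$ for which $(x_a,y)$ is not regular have probability at most $\epsilon/(2n_0)$.

Assume (i) and (ii), and let $i$ be a free coordinate of $\mathcal C^{(a)}$. Some example $x_{a'}\in B(x_a,R)$ has $x_{a',i}=-x_{a,i}$. By (i),

$$
-\Lambda\le x_{a,i}\psi_i(x_a)\le x_{a,i}\psi_i(x_{a'})+\Lambda\le2\Lambda .
$$

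If $y\in\mathcal E_a$ and $(x_a,y)$ is regular, it follows that $|\psi_i(y^T)|\le3\Lambda$ for every free $i$ and every $|T|\le k$. Reversing coordinates one at a time shows that $y$ is $6k\Lambda$-flat.

By (ii), whenever $p(\mathcal E_a)\ge\epsilon/n_0$, the flat points of $\mathcal C^{(a)}$ have probability at least $\epsilon/(2n_0)$. So (17) holds, and $\mathcal C^{(a)}$ is accepted on the event (12). The remaining sets $\mathcal E_a$ have total probability at most $\epsilon$. Adding (19) and the probabilities of the exceptional events gives $\mathbb E\,p(V_0)\le7\epsilon$.

### C.4 Completion of the Proof

The partition $(V_l)$ has at most $n_1(d+1)+1$ parts. Given $\theta$, it is independent of $\mathcal D_3$. Hence

$$
\mathbb E\sum_l|\hat\pi_l-p(V_l)|\le\sqrt{\{n_1(d+1)+1\}/n_2}\le\epsilon .
$$

On the event (12), formula (4) and the bound (15) give

$$
\mathrm{TV}(p,\hat p)\le2\epsilon+p(V_0)+\sum_l|\hat\pi_l-p(V_l)| .
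$$

Thus $\mathbb E\,\mathrm{TV}(p,\hat p)\le C\epsilon$.

Since $\hat p\ge\epsilon2^{-d}$ everywhere,

$$
\mathrm{KL}(p,\hat p)\le\sum_{p>\hat p}\Big\{(p-\hat p)\log\frac p{\hat p}+\hat p\log\frac p{\hat p}\Big\}\le\Big(1+\log\frac{2^d}\epsilon\Big)\mathrm{TV}(p,\hat p).
$$

This proves the bound on the expected KL divergence. For the last assertion, run the estimator with tolerance $(\epsilon\delta/d)^C$ and apply Markov's inequality. ■

## References

N. Alon and R. Yuster. The 123 theorem and its extensions. *Journal of Combinatorial Theory, Series A*, 72:322–331, 1995.

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In *ACM-SIAM Symposium on Discrete Algorithms*, 2024.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

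J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24:179–195, 1975.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

G. Chandrasekaran and A. R. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.

J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. In *ACM Symposium on Theory of Computing*, 2024.

S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A*, 31:9149–9155, 1998.

A. R. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *IEEE Symposium on Foundations of Computer Science*, 2017.

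P. Lopatto. Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756, 2026.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

M. Müller and M. Wyart. Marginal stability in structural, spin, and electron glasses. *Annual Review of Condensed Matter Physics*, 6:177–200, 2015.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

R. G. Palmer and C. M. Pond. Internal field distributions in model spin glasses. *Journal of Physics F*, 9:1451–1459, 1979.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

T. Takenouchi. Parameter estimation for unnormalized discrete models via empirically localized deformed Bregman divergence. arXiv:2609.30713, 2026.

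T. Takenouchi and T. Kanamori. Statistical inference with unnormalized discrete models and localized homogeneous divergences. *Journal of Machine Learning Research*, 18:1–26, 2017.

D. J. Thouless, P. W. Anderson, and R. G. Palmer. Solution of 'Solvable model of a spin glass'. *Philosophical Magazine*, 35:593–601, 1977.

M. Uehara, T. Kanamori, T. Takenouchi, and T. Matsuda. A unified statistically efficient estimation framework for unnormalized models. In *International Conference on Artificial Intelligence and Statistics*, 2020.
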